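# From Random Strings to a Lossless Embedding: The Critical Landmark Length of D2KE

Claude

*Autonomous unpublished manuscript*

## Abstract

The D2KE method represents a string by its edit distances to $R$ uniformly random strings, whose length is a tuning parameter. We ask which lengths make this representation lossless, and how many random strings are then required. For inputs of length $n$ over a fixed alphabet of $q$ letters, essentially one length works, namely $qn$. At this length, $\Theta(n^{3/2})$ random strings are necessary and sufficient. For $n\le R\ll n^{3/2}$, the largest distance between two inputs with identical features has order $n^3/R^2$. Polynomially many random strings suffice if and only if their length is $qn+O(\sqrt{n\log n})$. Any length that differs from $qn$ by $\Omega(n)$, including the input length $n$ itself, requires exponentially many. The best previous lower bound we know is the counting bound $\Omega(n/\log n)$.

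## 1 Introduction

A structured object can be turned into a vector by listing its distances to some reference objects, or *landmarks*. The D2KE framework of Wu, Yen, Xu, Ravikumar and Witbrock [1] draws the landmarks at random, and so obtains a positive-definite kernel together with a random feature embedding. For strings, it uses edit distance and landmarks with independent uniform letters. Its authors report that the landmark distribution matters considerably, and leave its theoretical study open.

The existing guarantees [1, 2] say that the embedding approximates its own limiting kernel. They hold for every landmark distribution, so they cannot guide the choice of one. Nor do they say whether the embedding tells different inputs apart.

A separate line of work studies this last question for *designed* landmarks. Ruth and Lladser [3] distinguish all strings of length $n$ with $O(n)$ landmarks. Hu et al. [4, 5] consider all strings of length at most $n$, and recently obtained a linear bound there too. The lower bound in these papers is $\Omega(n/\log n)$, by counting. Under Hamming distance, random landmarks attain the counting bound up to a constant [6]. Under edit distance, we know of no corresponding analysis.

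In this paper, we determine how the information retained by D2KE depends on the number and length of its landmarks. Our upper bound comes from counting common supersequences, a problem solved exactly by Levenshtein [7] and Sala et al. [8]. That argument extracts only one bit from each distance and works only near length $qn$. Our main contribution is to show that it cannot be improved. Near length $qn$, the full distances need as many landmarks as the single bits, up to a constant factor. Far from that length, they fail altogether.

## 2 Problem Setup

Fix $q\ge2$, and let $\Sigma=\{0,\dots,q-1\}$ and $\mathcal X=\Sigma^n$. Let $d$ be the edit distance with unit-cost insertions, deletions and substitutions. Draw $\omega^1,\dots,\omega^R$ independently and uniformly from $\Sigma^m$. The D2KE embedding with parameter $\gamma>0$ is
$$\hat\phi(x)=R^{-1/2}\big(e^{-\gamma d(x,\omega^i)}\big)_{i\le R}.$$
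Throughout, $n$ is sufficiently large. The positive constants $c,C$ depend only on $q$ and may change from line to line. We write $v_{\le s}$ for a prefix of $v$ and $v_{(s,s']}$ for a contiguous factor.

### 2.1 Resolution and Lipschitz Targets

**Definition 1 (Resolution).** Let $\rho=\max\{d(x,y):x,y\in\mathcal X,\ \hat\phi(x)=\hat\phi(y)\}$. Let $R^*(n,m)$ be the least $R$ with $P(\rho=0)\ge1/2$, or $\infty$ if there is none.

The resolution does not depend on $\gamma$, and it describes exactly what can be represented from the features. Every 1-Lipschitz target is uniformly within $\rho/2$ of a function of $\hat\phi$: take the midpoint of its range on each fiber. If $x,y$ attain $\rho$, no function of $\hat\phi$ does better for the target $d(\cdot,x)$.

### 2.2 Greedy Pointers

A *greedy pointer* on an infinite word $u$ reads another word letter by letter. On reading $a$, it moves from position $i$ to
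$$f_a(i)=i+\mathbf 1[u_{i+1}=a].$$
The map $f_a$ is nondecreasing. A pointer started at $0$ reaches $i$ exactly when $u_{\le i}$ has appeared as a subsequence. On uniform random input, its increments are independent Bernoulli$(1/q)$ variables.

When two pointers read the same random input, a *solo step* is a step in which exactly one of them moves. Each is equally likely to be the one. Their difference, observed at solo steps, is therefore a simple random walk, which we continue independently if the solo steps end. This is the walk used by Chakraborty, Goldenberg and Koucký [9].

## 3 From Landmark Length to Resolution

**Theorem 1 (Critical length).** *Let $m=qn+t\sqrt n$ with $|t|\le\log n$, and let $r\ge1$ be an integer.*

*(i) If $R\ge Ce^{Ct^2}n^{3/2}/\sqrt r$, then $P(\rho<r)\ge1-q^{-n}$.*

*(ii) If $r\le n/(40q)$, then for every $R$,*
$$P(\rho<r)\le Ce^{C|t|}\,\frac{R\sqrt r}{n^{3/2}}+\frac1n .$$

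In particular, if $m=qn$ and $n\le R\le cn^{3/2}$, then $cn^3/R^2\le\rho\le Cn^3/R^2$ with probability at least $0.99$.

**Theorem 2 (Other lengths).** *Let $\Delta=\min\{|m-qn|,n\}$ and $\Lambda=\log(nR)$, and suppose $\Delta^2\ge Cn\Lambda$. There are $x,y\in\mathcal X$, chosen before the landmarks are drawn, such that*
$$d(x,y)\ge c\Delta/\Lambda\qquad\text{and}\qquad P\big(\hat\phi(x)=\hat\phi(y)\big)\ge1-1/n .$$

**Corollary 1.**

1. *If $m=qn+O(\sqrt n)$, then $R^*=\Theta(n^{3/2})$.*
2. *$R^*$ is polynomially bounded if and only if $m=qn+O(\sqrt{n\log n})$.*
3. *If $|m-qn|=\Omega(n)$, then $R^*\ge e^{\Omega(n)}$.*
4. *For every $m$, $R^*\ge n^{3/2-o(1)}$.*

*Proof.* Theorem 2 gives $R^*\ge e^{c\Delta^2/n}/n$. Combine this with Theorem 1 at $r=1$. For the last item, use Theorem 1(ii) when $|t|\le C\sqrt{\log n}$, and Theorem 2 otherwise. ∎

**Relationship to Designed Landmarks.** Since $O(n)$ designed landmarks suffice [3, 5], uniform sampling costs a factor of at least $n^{1/2-o(1)}$, whichever length is used.

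**Relationship to Kernel Approximation.** For every $m$, $O(n/\epsilon^2)$ features approximate the kernel uniformly within $\epsilon$ [2]. This is consistent with Theorem 2, because the exact kernel already almost identifies $x$ with $y$.

**Effect of $m$ on Learning.** Suppose $|m-qn|=\Omega(n)$ and $R$ is polynomial. Theorem 2 gives two strings at distance $\Omega(n/\log n)$. Give them equal probabilities and opposite labels. Nearest-neighbor classification is perfect once it has seen both, whereas with high probability every classifier built on $\hat\phi$ has error $1/2$. This is a worst-case statement, and it does not contradict the good benchmark performance of short landmarks in [1, 2].

## 4 Analysis

We reduce the theorems to four propositions, which are proved in the appendices.

**Separating One Pair.** A string $x\in\Sigma^n$ is a subsequence of $\omega\in\Sigma^m$ exactly when $d(x,\omega)=m-n$. Thus $\omega$ separates two inputs if it contains just one of them. The extremal number of such $\omega$ is known as an alternating sum [7, 8]. We give a short direct proof of the estimate we need.

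**Proposition 1.** *Let $m$ be as in Theorem 1 and let $\omega$ be uniform in $\Sigma^m$. For all $x,y\in\mathcal X$,*
$$P\big(d(x,\omega)\ne d(y,\omega)\big)\ge ce^{-Ct^2}\sqrt{d(x,y)/n}.$$

Theorem 1(i) follows by a union bound over at most $q^{2n}$ pairs.

**Forgetting a Prefix.** For the lower bound, we construct a collision between $0^ruz$ and $1^ruz$. The fixed middle word $u$ makes most landmarks insensitive to the prefix. The suffix $z$ is chosen afterwards to deal with the rest. Put
$$N=\lfloor n/2\rfloor,\qquad \theta=n^{-1/2},\qquad \kappa=1-\frac{1-e^{-\theta}}q,\qquad \beta=\log\frac1\kappa=\frac\theta q+O(1/n).$$

**Proposition 2.** *Let $1\le r\le n/(40q)$, and let $\omega$ be an infinite uniform random word. There are a fixed word $u\in\Sigma^N$ and a stopping time $\tau$ for $\omega$ such that:*

*(a) $d(0^ruz,\omega_{\le m})=d(1^ruz,\omega_{\le m})$ whenever $m\ge\tau$ and $z$ is a subsequence of $\omega_{(\tau,m]}$;*

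*(b) $\mathbb E\,e^{\beta(\tau-q(r+N))}\le C\sqrt{r/n}$.*

Waiting until both $0^ru$ and $1^ru$ have appeared would give (a), but only a constant in (b). The factor $\sqrt{r/n}$ raises the lower bound from $n$ to $n^{3/2}/\sqrt r$.

**Finding a Common Suffix.** The word $z$ must be a subsequence of what remains of every landmark.

**Proposition 3.** *Let $n/4\le L\le n$ and $R\le n^2$. Consider independent uniform words of lengths $m_1,\dots,m_R$. The probability that they have no common subsequence of length $L$ is at most*
$$\frac Cn\sum_{i=1}^Re^{-\beta(m_i-qL)}+\frac1n .$$

Li, Ren and Wen [10] build common subsequences of a fixed number of random words by majority vote. We need to handle linearly many words, or more, with unequal slack. We do so by weighting the votes with a barrier potential, in the spirit of the online balancing of Bansal and Spencer [11].

*Proof of Theorem 1(ii).* We may assume $R\le n^2$. Extend each landmark to an infinite random word, and let $\tau_i$ be its stopping time. Put $L=n-r-N$ and $m_i=m-\tau_i$. Given the stopping times, the subsequent letters are independent and uniform. Moreover,
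$$m_i-qL=t\sqrt n-\big(\tau_i-q(r+N)\big).$$
Apply Proposition 3 conditionally. Its bound exceeds $1$ if some $m_i<0$, so that case can be counted as a failure. By Proposition 2(b), a suitable $z$ exists except with probability $Ce^{C|t|}(R/n)\sqrt{r/n}+1/n$. By Proposition 2(a), the words $0^ruz$ and $1^ruz$ then have equal features. Their numbers of zeros differ by $r$, so $\rho\ge r$. ∎

**Hiding Edits in a Periodic Word.** Away from the critical length, optimal alignments with a suitable periodic word are flexible enough to conceal where it has been edited. For a period $p\le q$, let $\pi_i=i\bmod p$ for $i\in\mathbb Z$. For a set $S\subset(0,n)$ of multiples of $p$, let $\pi^S$ be $\pi_{(0,n]}$ with the zeros at positions in $S$ changed to ones.

**Proposition 4.** *Suppose $\Delta^2\ge Cn\Lambda$ and $n/(2q)\le m<qn$. There is $p\le\min\{3,q\}$ such that, with probability at least $1-e^{-\Lambda}$, a uniform $\omega\in\Sigma^m$ satisfies*
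$$d(\pi^S,\omega)=d(\pi^\emptyset,\omega)-|S| \tag{1}$$
*for all $S$ such that the elements of $S\cup\{0,n\}$ are at least $C'\Lambda n/\Delta$ apart. Here $C'$ depends only on $q$.*

*Proof of Theorem 2.* It suffices to find a pair that one landmark separates with probability at most $e^{-\Lambda}$.

If $m>qn$, take $0^n$ and $1^n$. Both are subsequences of $\omega$ except with probability $2e^{-c\Delta^2/n}$.

If $m<n/(2q)$, let $U=(01\cdots(q-1))^m$ and take $U0^{n-qm}$ and $U1^{n-qm}$. These are at distance at least $n/2$, and both contain every landmark.

Otherwise, let $H$ be the least multiple of $p$ that is at least $C'\Lambda n/\Delta$. With a large enough constant in the theorem, $r=\lfloor n/(3H)\rfloor\ge1$. Take
$$S=\{H,2H,\dots,rH\},\qquad S'=\{(r+1)H,\dots,2rH\}.$$
By (1), $\pi^S$ and $\pi^{S'}$ are equidistant from $\omega$ with the required probability. Their prefixes of length $rH$ differ by $r$ in the number of ones. Equal-length prefixes of two words at distance $D$ are at distance at most $2D$. Hence $d(\pi^S,\pi^{S'})\ge r/2\ge c\Delta/\Lambda$. ∎

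## 5 Conclusion and Future Work

Uniform landmarks of a common length give a lossless embedding of polynomial dimension only when they are about $q$ times as long as the input. At that length, resolving edit distance $r$ takes on the order of $n^{3/2}/\sqrt r$ features. We have not determined whether a mixture of lengths, as used in [2], can improve the exponent $3/2$. The corresponding questions for dynamic time warping and Hausdorff distance are also left for future work.

## Appendix A: Proofs at the Critical Length

### A.1 Proof of Proposition 1

Let $D=d(x,y)\ge1$. Split both words in half. After reversing all words if necessary, their prefixes $x',y'$ of some common length $n'\le\lceil n/2\rceil$ satisfy $d(x',y')\ge D/2$.

Extend $x,y$ arbitrarily and $\omega$ randomly. Run greedy pointers $I_s,J_s$ on $x,y$ from $0$, and let $K_s$ count solo steps. Let $\zeta$ be the first time that $\max\{I_s,J_s\}=n'$. The joint moves up to $\zeta$ spell a common subsequence of $x',y'$ of length at least $n'-K_\zeta$. Hence $K_\zeta\ge d(x',y')/2\ge D/4$.

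Let $h=\max\{1,\lfloor\sqrt D/4\rfloor\}$, and let $T$ be the first time that $|I_s-J_s|=h$. If $h=1$, then $T\le\zeta$. Otherwise, the martingale $(I_s-J_s)^2-K_s$ gives $\mathbb EK_{T\wedge\zeta}\le D/16$, so $P(T>\zeta)\le1/4$.

By Chernoff's bound, $P(\zeta>3m/4)=o(1)$. By Kolmogorov's inequality, $\max_{s\le m}|I_s-s/q|\le4\sqrt n$ with probability at least $7/8$. Thus
$$\mathcal E=\{T\le3m/4,\ |I_T-T/q|\le4\sqrt n\}$$
has probability at least $1/2$.

Condition on a history up to $T$ in $\mathcal E$. Each pointer's remaining advance has law $\mathrm{Bin}(m-T,1/q)$. The probabilities of $I_m\ge n$ and $J_m\ge n$ therefore differ by the mass of $h$ consecutive values of this law, all within $(6+|t|)\sqrt n$ of its mean. By Stirling's formula, each value has mass at least $ce^{-Ct^2}/\sqrt n$. So exactly one of $x,y$ is a subsequence of $\omega_{\le m}$ with probability at least $ce^{-Ct^2}h/\sqrt n$. ∎

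### A.2 Proof of Proposition 2

Define the *excess* $\operatorname{ex}(x,v)=d(x,v)+|x|-|v|$. It is the minimum alignment cost when matches and skipped letters of $v$ are free, substitutions cost $1$, and skipped letters of $x$ cost $2$. It cannot increase when letters are removed from $x$ or added to $v$.

For an infinite word $u$, let $F_j(u,v)=\max\{i:\operatorname{ex}(u_{\le i},v)\le j\}$. Considering the last step of an alignment gives
$$F_j(u,va)=\max\{f_a(F_j(u,v)),\ F_{j-1}(u,v)+1,\ F_{j-2}(u,va)+1\}, \tag{2}$$
with terms of negative index omitted. Thus $F_j$ describes coalescing walks with a budget of jumps, much as in [12]. We also have
$$F_j(u,v)\le|v|+j,\qquad F_{j+2}(u,v)\ge F_j(u,v)+1,\qquad F_j(u,va)\le F_j(u,v)+1. \tag{3}$$
The first two inequalities are immediate. The third follows from (2) by induction on $j$.

We first choose $u$. The required property is a weak form of the synchronization property of [13].

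**Lemma 1.** *There are $\eta>0$, independent of $n$, and an infinite word $u$ with the following property. Two pointers start at positions $0\le i<i'\le n$, and the first stays strictly behind the second. Each move advances either one pointer, or both over equal letters. Then among any $M\ge n^{1/4}$ initial moves, at least $\eta M$ advance a single pointer.*

*Proof.* Choose $\eta\le1/4$ so that $\sum_{j\le\eta M}\binom Mj2^j\le2^{M/4}$ for all $M$, and take $u$ uniformly at random. Each joint move requires a new letter of $u$ to equal an earlier one. So a given sequence with fewer than $\eta M$ single moves is feasible with probability at most $2^{-3M/4}$. Finally, $(n+1)^2\sum_{M\ge n^{1/4}}2^{-M/2}<1$. ∎

Fix this word. Its prefix $u_{\le N}$ is the word in the proposition. For any greedy pointer $A_s$, the process $\kappa^{-s}e^{-\theta A_s}$ is a martingale.

**Lemma 2 (Coalescence).** *Let $A,B$ be greedy pointers on $u$ started at $0\le a\le b\le n$, and let $\sqrt n\le\ell\le n$. Then*
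$$\mathbb E\big[\kappa^{-\ell}e^{-\theta A_\ell};\,A_\ell\ne B_\ell\big]\le C\sqrt{n/\ell}\,\big(e^{-\theta a}-e^{-\theta b}\big).$$

*Proof.* The left side equals $e^{-\theta a}\tilde P(A_\ell\ne B_\ell)$, where under $\tilde P$ the letter awaited by $A$ has probability $e^{-\theta}/(q\kappa)$ and every other letter has probability $1/(q\kappa)$. At a solo step, the gap $G=B-A$ then decreases with probability $e^{-\theta}/(1+e^{-\theta})$ and otherwise increases. Hence $Y=(1-e^{-\theta G})/\theta$ is a $\tilde P$-martingale.

We must show that $\tilde P(A_\ell\ne B_\ell)\le CY_0/\sqrt\ell$. This is trivial if $G_0=0$ or $G_0\ge\sqrt\ell$. Otherwise, put $H=\lceil\sqrt\ell\rceil$. While $G\in[0,H]$, we have $e^{-2}G\le Y\le G$, and each solo step changes $Y$ by at least $e^{-2}$.

By optional stopping for $Y$, the walk of solo steps reaches $H$ before $0$ with probability at most $CY_0/H$. By optional stopping for $Y^2$, its expected exit time from $(0,H)$ is at most $CHY_0$. So it avoids $0$ for $\eta\ell/(2q)$ steps with probability at most $CY_0/\sqrt\ell$.

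The pointer $A$ moves at least $\ell/(2q)$ times, except with probability $e^{-c\ell}\le CY_0/\sqrt\ell$. If it does and the pointers have not met, Lemma 1 gives at least $\eta\ell/(2q)$ solo steps. ∎

**Lemma 3 (Gain from errors).** *Put $\varphi_j(s)=\mathbb Ee^{-\theta F_j(u,\omega_{\le s})}$. For $0\le j\le n^{1/5}$ and $n/16\le s\le n/4$,*
$$\varphi_j(s)\le C\kappa^se^{-c\sqrt j}.$$

*Proof.* Since $F_j\ge F_0$ and $\varphi_0(s)=\kappa^s$, we may assume $j\ge2$. Use $K=\lfloor j/2\rfloor$ consecutive rounds of length $\ell=\lfloor s/K\rfloor$. Put $h=\lfloor\delta\sqrt\ell\rfloor$ for a small constant $\delta$.

A main pointer $A$ moves greedily from $0$. At the start of each round, place a second greedy pointer $B$ at $A+1$, and reset it to $A+1$ whenever $A$ catches it. If $B-A$ reaches $h$, the round *succeeds*: $A$ jumps to $B$, and $B$ is removed until the next round.

By (2) and (3), after $i$ successes we have $A\le F_{2i}$ and $B\le F_{2i+2}$. Therefore
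$$F_j(u,\omega_{\le s})\ge X+hZ,$$
where $X\sim\mathrm{Bin}(s,1/q)$ counts the greedy moves of $A$, and $Z$ counts successes.

At solo steps, $G=B-A$ is a simple random walk on the positive integers that stays put when it tries to step below $1$. The quantity $G(G-1)$ increases by $1$ per step in expectation, so reaching $h$ takes $h(h-1)$ steps on average.

Suppose a round fails although $A$ moves at least $\ell/(2q)$ times. Apply Lemma 1, counting each reset as two single moves, first of $B$ and then of $A$. It gives at least $\eta\ell/(4q)$ solo steps. Given the past, a round therefore fails with probability at most $4q\delta^2/\eta+e^{-c\ell}\le1/2$.

Since $\theta h\le1$ and $\theta hK\ge c\sqrt j$,
$$\mathbb Ee^{-2\theta hZ}\le\Big(\frac{1+e^{-2\theta h}}2\Big)^K\le e^{-c\sqrt j}.$$
Also $\mathbb Ee^{-2\theta X}\le C\kappa^{2s}$. Cauchy–Schwarz finishes the proof. ∎

**Comparing the Two Prefixes.** For $a\in\{0,1\}$, put $P_j^a(s)=F_j(a^ru,\omega_{\le s})-r$. Let $T_i^a$ be the position of the $i$-th letter $a$ in $\omega$, with $T_i^a=0$ for $i\le0$. Define
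$$n_0=\lfloor n/16\rfloor,\qquad \sigma=n_0\wedge\max_aT_r^a,\qquad \sigma_j=n_0\wedge\min_aT_{r-j}^a.$$
The event $\mathcal G=\{\max_aT_r^a\le n_0\}$ has probability at least $1-e^{-cn}$. On $\mathcal G$, for $s\ge n_0$,
$$0\le F_j(u,\omega_{(\sigma,s]})\le P_j^a(s)\le F_j(u,\omega_{(\sigma_j,s]}). \tag{4}$$
The lower bound holds because $a^r$ is a subsequence of $\omega_{\le\sigma}$. The upper bound holds because an alignment of excess at most $j$ matches at least $r-j$ letters of $a^r$.

**The Stopping Time.** Put
$$j_*=\lfloor n^{1/5}\rfloor,\qquad s_0=\lceil n/8\rceil,\qquad s_{j+1}=s_j+\Big\lfloor\frac n{16(j+1)^2}\Big\rfloor .$$
Then $s_*:=s_{j_*}\le n/4$, and $s_{j+1}-s_j\ge\sqrt n$ for $j<j_*$.

Work on $\mathcal G$. At time $s_j$, launch greedy pointers $A_j,B_j$ on $u$ from $\min_aP_j^a(s_j)$ and $\max_aP_j^a(s_j)$. Let $J$ be the first $j<j_*$ for which they have not met by time $s_{j+1}$. If there is none, let $J=j_*$.

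Let $\tau$ be the time at which $A_J$ reaches $N$. By (3), $A_J(s_*)\le s_*+j_*<N$. Thus $\tau>s_*$, and $\tau$ is a stopping time. Off $\mathcal G$, let $\tau$ be the first time at which both words $a^ru_{\le N}$ have appeared as subsequences.

We claim that on $\mathcal G$,
$$P_j^0(s)=P_j^1(s)\qquad\text{for all }j<J\text{ and }s\ge s_{j+1}. \tag{5}$$
By induction on $j$, the last two terms of (2) do not depend on the prefix from time $s_j$ onward. Greedy steps are monotone, so they commute with maxima. Hence $P_j^a(s)$ is the maximum of a quantity independent of $a$ and the greedy pointer launched from $P_j^a(s_j)$. These two pointers have met by $s_{j+1}$, which proves (5).

**Proof of (a).** Write $x^a=a^ru_{\le N}z$ and $E_a=\operatorname{ex}(x^a,\omega_{\le m})$. Off $\mathcal G$, both excesses vanish. On $\mathcal G$, following $A_J$ and then embedding $z$ shows that $E_0,E_1\le J$.

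Suppose $E_0<J$. Cut an optimal alignment after $s_*$ letters of $\omega$, and let $j\le E_0$ be the excess of its first part. That part uses at most $s_*+j<N$ letters of $x^0$, hence at most $r+P$ letters, where $P=P_j^0(s_*)=P_j^1(s_*)<N$. By monotonicity of the excess,
$$E_1\le\operatorname{ex}(1^ru_{\le P},\omega_{\le s_*})+\operatorname{ex}(u_{(P,N]}z,\omega_{(s_*,m]})\le j+(E_0-j)=E_0.$$
Then $E_1<J$, and the symmetric argument gives equality. The case $E_1<J$ is the same, and otherwise $E_0=E_1=J$.

**Proof of (b).** A geometric waiting time $G$ of mean $q$ satisfies $\mathbb E\kappa^{-G}=e^\theta$. For a sum $T$ of $i\le n$ independent copies, expanding the moment generating function gives
$$\|\kappa^{-T}\|_2\le Ce^{\theta i}. \tag{6}$$

Put $W=\kappa^{-\tau}e^{-\theta N}$. On $\mathcal G\cap\{J=j\}$ with $j<j_*$, the conditional expectation of $W$ at time $s_{j+1}$ is $\kappa^{-s_{j+1}}e^{-\theta A_j(s_{j+1})}$. Lemma 2 and (4) give
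$$\mathbb E[W;\mathcal G,J=j]\le C(j+1)\kappa^{-s_j}\,\mathbb E\Big[e^{-\theta F_j(u,\omega_{(\sigma,s_j]})}-e^{-\theta F_j(u,\omega_{(\sigma_j,s_j]})}\Big].$$
We dropped $\mathcal G$ on the right because the difference is always nonnegative. Apply the strong Markov property at $\sigma$ and at $\sigma_j$. The last expectation becomes
$$\mathbb E\big[\varphi_j(s_j-\sigma)-\varphi_j(s_j-\sigma_j)\big]\le\theta\,\mathbb E\big[(\sigma-\sigma_j)\,\varphi_j(s_j-\sigma)\big],$$
where the inequality uses $\varphi_j(s+1)\ge e^{-\theta}\varphi_j(s)$, from (3).

We have $\|\sigma-\sigma_j\|_2\le C(\sqrt r+j)$. Lemma 3, Cauchy–Schwarz and (6) now yield
$$\mathbb E[W;\mathcal G,J=j]\le C(j+1)^2e^{-c\sqrt j}\,\theta\sqrt r\,e^{\theta r}.$$
For the remaining cases, (4), Lemma 3 and (6) give
$$\mathbb E[W;\mathcal G,J=j_*]\le\kappa^{-s_*}\mathbb E\varphi_{j_*}(s_*-\sigma)\le Ce^{-c\sqrt{j_*}}e^{\theta r},$$
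and Cauchy–Schwarz with (6) gives $\mathbb E[W;\mathcal G^c]\le Ce^{-cn}e^{\theta r}$.

Summing, $\mathbb EW\le C\sqrt{r/n}\,e^{\theta r}$. Since $\beta q(r+N)=\theta(r+N)+O(1)$, this is (b). ∎

### A.3 Proof of Proposition 3

Put $y_i=\beta(m_i-qL)$ and $\epsilon=n^{-1}\sum_ie^{-y_i}$. We may assume $\epsilon\le\delta$, where $\delta$ is a small constant chosen below. Let $b_i=\max\{1-y_i,0\}$. Then $b_i^2\le Ce^{-y_i}$, so $\|b\|_2\le C\sqrt{\delta n}$.

Extend the words to infinite random words. We choose $z$ one letter at a time. Let $T_i(l)$ be the length of the shortest prefix of word $i$ that contains $z_{\le l}$, and set
$$X_i(l)=y_i+b_i(1-l/L)-\beta\big(T_i(l)-ql\big).$$
Then $X_i(0)=\max\{y_i,1\}$ and $X_i(L)=\beta(m_i-T_i(L))$. It suffices to keep every $X_i$ positive.

Use the potential
$$\Phi_l=\sum_i\psi(X_i(l)),\qquad\psi(x)=x^{-4}e^{-x}\quad(x>0).$$
We have $\Phi_0\le\epsilon n$. Also $-\psi'=(1+4/x)\psi$ and $\psi''=\big((1+4/x)^2+4/x^2\big)\psi$. Considering $x\ge1$ and $x<1$ separately gives
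$$\psi''\le C\psi+C|\psi'|\sqrt\psi. \tag{7}$$

**Choosing a Letter.** Suppose $\Phi_l\le\delta n$, which forces $X_i(l)\ge n^{-1/4}$ for all $i$. Put $w_i=-\psi'(X_i(l))$. Reveal the next letter $\xi_i$ of each word, and choose $z_{l+1}=a$ to maximize
$$V_a=\sum_iw_i\big(q\mathbf 1[\xi_i=a]-1\big).$$
Then reveal each word only up to its next $a$, so that all later letters remain independent and uniform.

Since $\sum_aV_a=0$, we have $\max_aV_a\ge|V_0|/(q-1)$. By Hölder's inequality,
$$\mathbb E|V_0|\ge\frac{(\mathbb EV_0^2)^{3/2}}{(\mathbb EV_0^4)^{1/2}}\ge c\|w\|_2.$$
The increment $G_i=T_i(l+1)-T_i(l)$ satisfies $\mathbb E[G_i-q\mid\xi]=1-q\mathbf 1[\xi_i=a]$. Write
$$D_i=X_i(l)-X_i(l+1)=\beta(G_i-q)+b_i/L.$$
Conditionally on the past, we obtain
$$\mathbb E\sum_iw_iD_i\le(-c+C\sqrt\delta)\frac{\|w\|_2}{\sqrt n},\qquad \mathbb ED_i^2\le\frac Cn. \tag{8}$$

**Controlling the Potential.** Call a step *long* if some $G_i>\log^2n$. The probability that any step is long is at most $Cn^3e^{-c\log^2n}\le1/n$.

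In a step that is not long, $|D_i|=o(n^{-1/4})$. So $X_i$ stays positive, and Taylor's theorem gives
$$\psi(X_i-D_i)\le\psi(X_i)+w_iD_i+\psi''(X_i)D_i^2.$$
The right side is nonnegative even in a long step, because $D_i\ge-q\beta$ and $q\beta w_i\le\psi(X_i)$. Therefore (7), (8) and Cauchy–Schwarz give
$$\mathbb E[\Phi_{l+1};\text{ step not long}\mid\text{past}]\le\Big(1+\frac Cn\Big)\Phi_l+(-c+C\sqrt\delta)\frac{\|w\|_2}{\sqrt n}+\frac Cn\|w\|_2\sqrt{\Phi_l}.$$
For small $\delta$, this is at most $(1+C/n)\Phi_l$.

Set the process $(1+C/n)^{-l}\Phi_l$ to zero at the first long step, and stop it when $\Phi_l$ first exceeds $\delta n$. The result is a nonnegative supermartingale. Hence $\Phi_l$ exceeds $\delta n$ before any long step with probability at most $e^C\epsilon/\delta$. If neither event occurs, all $X_i(L)$ are positive. ∎

## Appendix B: Proof of Proposition 4

We view an alignment as a monotone path in the usual planar edit grid. A *mark* is a substitution step that pairs a $0$ of $\pi$ with a $1$ of $\omega$. The triangle inequality gives "$\ge$" in (1). Equality holds if some optimal alignment of $\pi^\emptyset$ with $\omega$ has a mark at every position of $S$.

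### B.1 Steering an Optimal Alignment

**Lemma 4.** *Let $c_1>0$ and $B\ge p$. Suppose $\omega=v_1\cdots v_K$, and suppose integers $0\le a_h\le b_h\le B$, with $a_h\equiv b_h\pmod p$, satisfy the following.*

1. *For any $n_h\in[a_h,b_h]$ with $n_h\equiv a_h\pmod p$, some optimal alignment of $\pi_{(0,\sum n_h]}$ with $\omega$ uses $n_h$ letters of $\pi$ on each $v_h$. Its part on $v_h$ ends with a mark whenever $h<K$ and $n_h>a_h$.*
2. *$b_h-a_h\ge c_1B$ for every $h$.*
3. *$\sum a_h\equiv n\pmod p$, $\ \sum a_h\le n-c_1\Delta$, and $n+c_1\Delta\le\sum b_h\le n/c_1$.*

*Then (1) holds whenever the elements of $S\cup\{0,n\}$ are at least $H=C_1Bn/\Delta$ apart, where $C_1$ depends only on $c_1$.*

*Proof.* Choose $\alpha$ so that $W_h=\sum_{i\le h}\big(a_i+\alpha(b_i-a_i)\big)$ satisfies $W_K=n$. By condition 3, $\min\{\alpha,1-\alpha\}\ge c_1^2\Delta/n$. For $P\in S$, choose $h(P)$ with $|W_{h(P)}-P|\le B$. Put $h(0)=0$ and $h(n)=K$.

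Let $P<P'$ be consecutive in $S\cup\{0,n\}$, and take sums over $h(P)<h\le h(P')$. There are at least $(H-2B)/B$ terms, so $\sum(b_h-a_h)\ge c_1(H-2B)$. Also, $P'-P$ is within $2B$ of $\sum a_h+\alpha\sum(b_h-a_h)$. For large $C_1$, it follows that
$$\sum a_h+p\le P'-P\le\sum b_h.$$
Marks occur at multiples of $p$, so conditions 1 and 3 give $P'-P\equiv\sum a_h\pmod p$. We can therefore choose admissible $n_h$ that sum to $P'-P$ and have $n_{h(P')}>a_{h(P')}$. Doing this for all consecutive pairs puts a mark at every position of $S$. ∎

We call the $v_h$ *tiles*. It remains to construct them with $c_1$ constant and $B=O(\Lambda)$. Put $\lambda=\lceil C_2\Lambda\rceil$ for a large constant $C_2$. Since $\Lambda\ge\log n$, union bounds over all factors of $\omega$ are affordable. By enlarging the constant in the proposition, we may assume that $m$ exceeds any required constant multiple of $\lambda$. A constant $\epsilon>0$, depending only on $q$, is fixed in Section B.3.

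### B.2 The Case $|m-n|>\epsilon n$

Take $p=1$, so that $\pi$ consists of zeros. Let $Z(v)$ count the zeros of $v$. By Chernoff's bound, with probability at least $1-e^{-\Lambda}$:

- every factor $v$ of length at least $\lambda$ contains at least $|v|/(2q)$ ones;
- $Z(\omega)\le n-\Delta/(2q)$.

Cut $\omega$ into tiles with lengths in $[\lambda,3\lambda]$, all but the last ending in $1$.

If $m>(1+\epsilon)n$, put $a_h=Z(v_h)$ and $b_h=|v_h|$. Pair the letters of $\pi$ with all zeros of $v_h$ and with its last $n_h-a_h$ nonzero letters. The total cost is $m-Z(\omega)$. This is optimal, since each nonzero letter costs at least $1$.

If $m<(1-\epsilon)n$, put $a_h=|v_h|$ and $b_h=4q|v_h|$. In each tile, skip $n_h-a_h$ letters of $\pi$ and then pair the rest with $v_h$. The total cost is $\sum n_h-Z(\omega)$. This is optimal, since at most $Z(\omega)$ letters of $\pi$ can be matched. Here $\sum b_h=4qm\ge2n$.

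In both cases, the conditions of Lemma 4 hold with $B=12q\lambda$.

### B.3 The Case $|m-n|\le\epsilon n$

A constant word has too little freedom at this length, so we use period $2$ or $3$. The finite Markov chain below is an edit-distance analogue of the one that Bukh and Cox [14] use for common subsequences with a periodic word.

**Tilted Costs.** Suppose an alignment of $v$ with a factor of $\pi$ uses $l$ letters of $\pi$. Its *$\nu$-cost* is its edit cost minus $\nu(l-|v|)$. Its *phases* are its first and last positions in $\pi$, modulo $p$. Call it *$\nu$-optimal* if it minimizes the $\nu$-cost among alignments of $v$ with the same phases.

By periodicity, a subpath can be replaced by any alignment of the same factor of $v$ with the same phases. So subpaths of $\nu$-optimal paths are $\nu$-optimal. For $|\nu|\le1$, changing the phases changes the optimum by $O(1)$, since fewer than $p$ skipped letters can be added at each end.

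For fixed $i$ and $v$, the function $D(l)=d(\pi_{(i,i+l]},v)$ satisfies
$$2D(l)\le D(l-p)+D(l+p)\qquad(l\ge p). \tag{9}$$
Indeed, translate an optimal path for $l-p$ by $p$. It starts ahead of an optimal path for $l+p$ and ends behind it, so the two share a vertex. Exchanging their tails gives two paths that each use $l$ letters of $\pi$.

**Lemma 5.** *For each case below and each $\delta>0$, there are $c_\delta,C_\delta>0$ such that the following holds. For uniform $v\in\Sigma^\ell$, all optimal $\nu$-costs are within $\delta\ell$ of $g(\nu)\ell$, except with probability $C_\delta e^{-c_\delta\ell}$.*

*For $p=2$ and any $q$,*
$$g(-\tfrac12)=\frac{q-1}{2q},\qquad g(0)=\frac{q-1}{q+1},\qquad g(\tfrac12)=1-\frac3{2q},\qquad g(1)=1-\frac2q.$$
*For $p=q=3$,*
$$g(0)=\tfrac7{16},\qquad g(\tfrac13)=\tfrac49,\qquad g(\tfrac23)=\tfrac13.$$

*Proof.* Let $V_0:\mathbb Z\to\mathbb Z$ have increments in $\{-1,0,1\}$ and satisfy $V_0(i+p)=V_0(i)+p\nu$. Define
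$$V_s(i)=\min_{i_0\le s+i}\big\{V_0(i_0)+d(\pi_{(i_0,s+i]},v_{\le s})\big\}.$$
The optimal $\nu$-costs equal $p^{-1}\sum_{i=0}^{p-1}V_\ell(i)+O(1)$. The edit recurrence reads
$$V_{s+1}(i)=\min_{i'\le i}\Big\{i-i'+\min\big(V_s(i')+\mathbf 1[\pi_{s+1+i'}\ne v_{s+1}],\ V_s(i'+1)+1\big)\Big\}.$$
Each residue of $i'$ is the matching residue with probability $1/q$. With probability $1-p/q$ there is none.

Thus the vector $(V_s(i+1)-V_s(i))_{0\le i<p}$, taken up to rotation, is a finite Markov chain. We write its entries as $+,0,-$ and choose $V_0$ from the table. Each table entry gives the next state and the increase of $\sum_{i<p}V_s(i)$.

| $p$ | $\nu$ | State | Match at 0 | Match at 1 | Match at 2 | No match |
|---|---|---|---|---|---|---|
| 2 | −1/2 | (0−) | (0−), 0 | (0−), 1 | | (0−), 1 |
| 2 | 0 | (00) | (+−), 1 | (+−), 1 | | (00), 2 |
| 2 | 0 | (+−) | (+−), 0 | (00), 1 | | (00), 1 |
| 2 | 1/2 | (+0) | (+0), 0 | (+0), 1 | | (+0), 2 |
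| 2 | 1 | (++) | (++), 0 | (++), 0 | | (++), 2 |
| 3 | 0 | (000) | (+0−), 2 | (+0−), 2 | (+0−), 2 | |
| 3 | 0 | (+0−) | (+0−), 0 | (000), 1 | (+−0), 2 | |
| 3 | 0 | (+−0) | (+0−), 1 | (000), 2 | (+0−), 1 | |
| 3 | 1/3 | (+00) | (++−), 1 | (+00), 2 | (++−), 2 | |
| 3 | 1/3 | (++−) | (++−), 0 | (+00), 1 | (+00), 2 | |
| 3 | 2/3 | (++0) | (++0), 0 | (++0), 1 | (++0), 2 | |

The three chains with more than one state are irreducible. In the order listed, their stationary laws are $(q-1,2)/(q+1)$, $(4,9,3)/16$ and $(1,1)/2$. Dividing the stationary mean increase by $p$ gives the stated values. Exponential concentration for additive functionals of finite irreducible Markov chains completes the proof. ∎

Choose
$$(p,\mu)=\begin{cases}(2,0)&q=2,\\(3,1/3)&q=3,\\(2,1/2)&q\ge4.\end{cases}$$
In every case,
$$g(\mu)>g(\mu\pm1/p)\qquad\text{and}\qquad0\in\{\mu,\mu-1/p\}. \tag{10}$$

**A Slow Path and a Fast Path.** Consider $D(l)=d(\pi_{(0,l]},\omega)$ for $l\ge0$ with $l\equiv n\pmod p$. Let $l^-$ and $l^+$ be the smallest and largest minimizers of $D(l)-\mu l$, and let $\Gamma^\pm$ be corresponding optimal alignments.

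By (9), the increments of $D$ along this progression are nondecreasing integers. Since $p\mu$ is an integer, $l^\pm$ also minimizes $D(l)-(\mu\pm1/p)l$. Thus $\Gamma^\pm$ is both $\mu$-optimal and $(\mu\pm1/p)$-optimal.

Consider a subpath that aligns a factor $v$ with $l$ letters of $\pi$. Its $\mu$-cost minus its $(\mu\pm1/p)$-cost equals $\pm(l-|v|)/p$. Apply Lemma 5 with small $\delta$, together with (10) and a union bound. There is $\epsilon_1\in(0,1)$, depending only on $q$, such that with probability at least $1-e^{-\Lambda}$, every factor $v$ of $\omega$ with $|v|\ge\lambda$ has three properties:

- every subpath of $\Gamma^-$ on $v$ uses at most $(1-\epsilon_1)|v|$ letters of $\pi$;
- every subpath of $\Gamma^+$ on $v$ uses at least $(1+\epsilon_1)|v|$ letters of $\pi$;
- $v$ contains the factor $1^{12}$.

Fix $\epsilon=\epsilon_1/8$.

The path $\Gamma^-$ has a mark on every occurrence of $1^{12}$. To see this, note that it is $0$-optimal by (10). Pairing all twelve letters and then correcting the phase costs at most $12-12/p+p-1\le10$. An alignment with $i$ matches and no mark must skip a zero between consecutive matches, so it costs at least $(12-i)+(i-1)=11$.

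**The Tiles.** Let $M$ be a large constant. Cut $\Gamma^-$ immediately after suitable marks, so that each resulting tile $v_h$ has length in $[M\lambda,3M\lambda]$. Let $a_h$ be the number of letters of $\pi$ used on $v_h$. Let $b_h$ be the least integer congruent to $a_h$ modulo $p$ that is at least $(1+\epsilon_1/2)|v_h|$.

Fix a tile, and set its final mark aside if $h<K$. Over the first $\lambda$ remaining letters, $\Gamma^+$ gains at least $2\epsilon_1\lambda\ge p$ positions on $\Gamma^-$. So some translate of $\Gamma^+$ by a multiple of $p$ shares a vertex with $\Gamma^-$ there. The same holds over the last $\lambda$ letters.

Between these two vertices, replace the subpath of $\Gamma^-$ by the corresponding subpath of $\Gamma^+$. The two have the same phases and are both $\mu$-optimal, so the $\mu$-cost is unchanged. For large $M$, the tile now uses at least
$$(1+\epsilon_1)(|v_h|-2\lambda-1)\ge(1+\epsilon_1/2)|v_h|$$
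letters of $\pi$. By (9), every intermediate length in the same residue class attains the same $\mu$-cost. Restoring the mark realizes every admissible $n_h\in[a_h,b_h]$.

Any concatenation of these pieces has the same phases and $\mu$-cost as $\Gamma^-$. It is therefore an optimal alignment for its own length, which is condition 1 of Lemma 4. Conditions 2 and 3 hold with $B=6M\lambda$, because $a_h\le(1-\epsilon_1)|v_h|$, $\sum a_h=l^-\equiv n\pmod p$, and $|m-n|\le\epsilon_1n/8$. This proves Proposition 4. ∎
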